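# THE ORDER OF CONVERGENCE OF BROYDEN'S METHOD WITH INNER ITERATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the Inexact Newton scheme of Martínez, each secant step is followed by inner iterations that move the iterate toward the Newton point. We show that these iterations can destroy the $2n$-step quadratic convergence of Broyden's method. Suppose that $q\ge1$ conjugate gradient steps are applied to the preconditioned normal equations, and that $n\ge q+3$. Take any system, linear or not, whose Jacobian is Lipschitz and is nonsingular at the solution, and any positive square-summable sequence. Then there are starting data, arbitrarily close to the solution and its Jacobian, for which the error ratios dominate a multiple of that sequence. Since the ratios are always square summable, this determines the worst local rate, whose R-order is one. In contrast, GMRES inner iterations preserve $2n$-step quadratic convergence. With any bounded positive number of iterative refinement steps, and $n\ge2$, the worst-case R-order over such systems is exactly $2^{1/n}$.

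## 1. INTRODUCTION

Let $F:\Omega\subset\mathbf R^n\to\mathbf R^n$ have a Lipschitz Jacobian $J$, and consider the system

$$F(x)=0\tag{1.1}$$

near a solution $x^*$ at which $J$ is nonsingular.

Broyden's method [2] solves (1.1) without derivatives, and is locally superlinearly convergent [3]. Gay [6] proved much more. The method terminates in $2n$ steps on linear systems, and is $2n$-step quadratically convergent on nonlinear ones. Hence its R-order, $\liminf\big|\log|x^k-x^*|\big|^{1/k}$, is at least $2^{1/(2n)}$. O'Leary [14] explained the termination by means of nested subspaces, and Mannel [11] improved the step count for partly linear systems. Explicit bounds of the form $(C/\sqrt k)^k$ are also known [9], but in fixed dimension they are eventually far weaker than Gay's.

Inexact Newton methods [4] solve the Newton equation approximately, by a linear iteration. Martínez [12] combined the two approaches. He takes a quasi-Newton step, updates the secant matrix, and then improves the step by an inner iteration preconditioned with the new matrix. The inner iteration is only required not to increase the distance to the Newton point. He proposed two such iterations, conjugate gradients and iterative refinement, and proved superlinear convergence for any number of inner steps. Secant preconditioners were developed further in [1, 13].

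Every inner step brings the iterate closer to that of a quadratically convergent method. One therefore expects the combined method to be at least as fast as the secant method alone. As far as we know, this expectation has not been examined. We examine it for Broyden's update, and find that it is false for conjugate gradients.

Let $\rho_k=|x^{k+1}-x^*|/|x^k-x^*|$. The classical argument gives $\sum\rho_k^2<\infty$ for every admissible inner iteration. We prove that, with $q\ge1$ conjugate gradient steps on the normal equations and $n\ge q+3$, no better asymptotic bound holds *on any problem*. For example, every nonsingular linear system has starting data for which

$$|x^k-x^*|=k^{-(1/2+o(1))k}.$$

From the same data, the method without inner steps finds the exact solution in at most $2n$ iterations. Recently, Liu, Li, and Wen [10] constructed an objective function on which BFGS with exact line search has Q-order one. Our result concerns the R-order, and the function is given in advance.

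Iterative refinement behaves differently. One refinement step gives essentially the method of Eirola and Nevanlinna [5], which terminates in $n$ steps on linear systems. Its nonlinear variants were studied by Yang [16]. We show that the corresponding order $2^{1/n}$ is exact, and that no bounded number of additional refinement steps raises it.

The algorithm is described in §2. Conjugate gradients are treated in §3, and refinement and GMRES in §4. The limits of the results are discussed in §5.

## 2. DESCRIPTION OF THE METHODS AND AN EXAMPLE

**2.1. The model algorithm.** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The following is Algorithm 2.1 of [12] for Broyden's update.

**Algorithm 2.1.** Given $x^k$ and $B_k$, with $F(x^k)\ne0$, proceed as follows.

*Step 1.* Set $s_k=-B_k^{-1}F(x^k)$ and $x_Q^k=x^k+s_k$.

*Step 2.* Set $B_{k+1}=B_k+F(x_Q^k)s_k^T/|s_k|^2$.

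*Step 3.* Set $C_k=B_{k+1}^{-1}J(x^k)$. Starting from $z_0=s_k$, apply $q_k$ steps of an inner iteration to

$$C_kz+B_{k+1}^{-1}F(x^k)=0,\tag{2.1}$$

and set $x^{k+1}=x^k+z_{q_k}$.

If a solution is reached, the sequence is continued as a constant. We denote by $r_l$ the left side of (2.1) at $z_l$, and by $x_N^k=x^k-J(x^k)^{-1}F(x^k)$ the Newton point. The requirement of [12] is

$$|x^{k+1}-x_N^k|\le|x_Q^k-x_N^k|.\tag{2.2}$$

*Conjugate gradient inner iteration.* Since $C_k$ is not symmetric, we use the least squares form of the method (CGNR), which satisfies (2.2) [7]. After $q$ steps the residual is $\mathcal R(C_k,r_0)$, where $\mathcal R(C,r)$ is the component of $r$ orthogonal to

$$\operatorname{span}\{Ar,\dots,A^qr\},\qquad A=CC^T.$$

The map $\mathcal R$ is homogeneous of degree one in $r$, and is smooth where these $q$ vectors are independent.

*Polynomial inner iterations.* These are the iterations for which

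$$x^{k+1}-x_N^k=\pi_k(C_k)(x_Q^k-x_N^k),\qquad \pi_k(z)=\prod_i(1-\zeta_{ki}z),\qquad|\zeta_{ki}-1|\le|I-C_k^{-1}|,\tag{2.3}$$

with $\pi_k$ real. They satisfy (2.2) when $C_k$ is near $I$. Iterative refinement, $z_{l+1}=z_l-r_l$, is the case $\pi_k(z)=(1-z)^{q_k}$.

GMRES [15] is also of this type. For each factor of its residual polynomial, the final residual has the form $v-\zeta C_kv$, with $v\ne0$, and is orthogonal to $C_kv$. Hence $\zeta$ lies in the field of values of $C_k^{-1}$.

**2.2. An example in the plane.** Let $F(x)=x$ on $\mathbf R^2$, and use one conjugate gradient step. Suppose that $x_Q^k$ is a nonzero multiple of $(1,0)^T$ and that

$$B_{k+1}=\begin{pmatrix}\alpha&\beta\\0&1\end{pmatrix}.$$

Then $s_{k+1}=-r_1$ is parallel to $(\alpha\beta,1+\beta^2)^T$. The next iteration has the same form, with

$$\alpha'-1=\frac{(\alpha-1-\beta^2)(1+\beta^2)}{\Delta},\qquad\beta'=-\frac{\alpha\beta(\alpha-1-\beta^2)}{\Delta},\qquad\Delta=(1+\beta^2)^2+\alpha^2\beta^2 .$$

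Thus $\alpha'=\alpha+O(\beta^2)$ and $\beta'/\beta=-\alpha(\alpha-1)+O(\beta^2)$. Moreover, $\rho_{k+1}$ is of the exact order of $|\beta\beta'|$.

If $0<|\beta|\ll|\alpha-1|\ll1$, then $\beta$ decays geometrically, and $\log|x^k|$ is of the exact order of $-k^2$. The matrix $B_1-I$ always has rank at most one, and the algorithm is invariant under rotations. So this behavior occurs on a nonempty open set of pairs $(x^0,B_0)$. Without the inner step, the method terminates in at most four iterations.

## 3. MAIN CONVERGENCE RESULTS

**Assumption 1.** The set $\Omega$ is open and convex, $J$ is Lipschitz on $\Omega$, $F(x^*)=0$ for some $x^*\in\Omega$, and $J(x^*)$ is nonsingular.

Multiplying $F$ and $B_0$ on the left by a nonsingular matrix does not change the iterates. So we take $x^*=0$ and $J(0)=I$ from now on.

By [12, Theorem 3.2], if (2.2) holds and $(x^0,B_0)$ is close enough to $(0,I)$, then the algorithm is well defined, $\rho_k\le1/2$, and all the $B_k$ stay in any prescribed neighborhood of $I$. We call such a run *local*. The first lemma is the classical argument of [3].

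**Lemma 3.1.** *Every nonterminating local run satisfies $\sum\rho_k^2<\infty$.*

*Proof.* Put $E_k=B_k-I$ and $\alpha_k=|E_ks_k|/|s_k|$. We have

$$E_{k+1}=E_k(I-s_ks_k^T/|s_k|^2)+O(|x^k|).\tag{3.1}$$

Hence $\alpha_k^2\le\|E_k\|_F^2-\|E_{k+1}\|_F^2+O(|x^k|)$, which is summable. Now $F(x_Q^k)=-E_ks_k+O(|x^k|^2)$, and (2.2) gives $|x^{k+1}|\le|x_Q^k|+2|x_N^k|$. So $\rho_k=O(\alpha_k+|x^k|)$. □

Our aim is to prove a converse. In the rest of this section, $q\ge1$ is fixed, $n\ge q+3$, and every inner iteration consists of $q$ conjugate gradient steps.

The construction rests on the fact that several different initial residuals lead to the same final residual. We shall use two of them. By switching between the two in a suitable pattern, we can make the error ratio grow or shrink. The whole pattern is then encoded in the starting point.

**Lemma 3.2.** *Let $B$ be nonsingular, $L=B^TB$, and $|s|=1$. Let $\mu_l$, $l\in S$, be $q$ different simple eigenvalues of the compression of $L$ to $s^\perp$, with unit eigenvectors $u_l$. Write $Lu_l=\mu_lu_l+\gamma_ls$, and assume that $\gamma_l\ne0$ for $l\in S$. Define*

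$$r=s+\sum_{l\in S}\frac{c_l\mu_l}{\gamma_l}u_l,\qquad c_l=\prod_{j\in S\setminus\{l\}}\frac{\mu_l}{\mu_l-\mu_j}.\tag{3.2}$$

*Then $\mathcal R(B^{-1},r)=s$, and $\mathcal R$ is smooth near $(B^{-1},r)$.*

*Proof.* Here $A=L^{-1}$. First, $\mu_l$ is not an eigenvalue of $L$. If $Lv=\mu_lv$, multiplication by $u_l^T$ gives $s^Tv=0$. Then $v$ is a multiple of $u_l$, and $\gamma_l\neq0$ forces $v=0$.

Put $v_l=Lu_l/\gamma_l$, so that $(I-\mu_lA)v_l=s$. Let $\pi(z)=\prod_{l\in S}(1-\mu_lz)$ and $\pi_l(z)=\pi(z)/(1-\mu_lz)$. Lagrange interpolation gives $\sum c_l\pi_l\equiv1$. In particular, $\sum c_l=1$ and $r=\sum c_lv_l$. Therefore $\pi(A)r=s$, and so $\pi_l(A)r=v_l$.

The $\pi_l$ span the polynomials of degree less than $q$. Hence $Ar,\dots,A^qr$ span the $q$-dimensional space generated by the vectors $Av_l=u_l/\gamma_l$. The component of $r$ orthogonal to this space is $s$. □

We now introduce coordinates. Denote the canonical basis by $e_0,\dots,e_m$, where $m=n-1$, and let $P$ delete the last coordinate. Put $S_1=\{1,\dots,q\}$ and $S_2=\{2,\dots,q+1\}$. We call a nonsingular matrix $\hat B$ *admissible* if:

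- $\hat Be_0=e_0$;
- deleting the last row and the first column of $\hat B-I$ leaves a nonsingular matrix;
- for some labeling of the eigenvalues, Lemma 3.2 applies to $(\hat B,e_0)$ with both $S_1$ and $S_2$.

For $B$ near $\hat B$ and small $w\in\mathbf R^{n-1}$, we define the following smooth functions.

- $s(B,w)$ is the vector with first coordinate $1$ such that $P(B-I)s=w$.
- $\nu(B)$ is the vector with last coordinate $1$ such that $\nu^T(B-I)e_l=0$ for $l\ge1$.
- $\lambda(B)=\nu^T(B-I)e_0$. It vanishes exactly when $B-I$ is singular.
- $\iota(B)w$ is the vector orthogonal to $\nu(B)$ whose image under $P$ is $w$.
- $U(B,w)=B-\iota(B)w\,s^T/|s|^2$, where $s=s(B,w)$.

Then

$$(B-I)s(B,w)=\iota(B)w+\lambda(B)e_m,\tag{3.3}$$

and $U(B,w)$ has the same $\nu$, $\iota$, and $\lambda$ as $B$. When $F(x)=x$ and $\lambda(B)=0$, the matrix $U(B,w)$ is Broyden's update for the step $s(B,w)$.

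Let $\psi_i(B,s)=Br$, with $r$ given by (3.2) for $S=S_i$, and extend $\psi_i$ by positive homogeneity in $s$. Define

$$f_i(B,w)=\nu(B)^T\psi_i(B,s(B,w)),\qquad h(B)=(f_1(B,0),f_2(B,0))^T.$$

Suppose that $h(\hat B)=0$. Then $P\psi_i\neq0$ near $(\hat B,e_0)$, and we put

$$\beta_i(B,w)=\frac{P\psi_i(B,s(B,w))}{|P\psi_i(B,s(B,w))|},\qquad b_j=\beta_j(\hat B,0),\qquad X_j(B)=D_wU(B,0)\,\beta_j(B,0).$$

Finally, define the $2\times2$ matrices

$$G_{ij}=D_wf_i(\hat B,0)\,b_j,\qquad\tilde G_{ij}=Dh_i(\hat B)\,X_j(\hat B),$$

and denote the $j$th column of $\tilde G$ by $\tilde G_j$. To first order, the algorithm will act on $h$ through the maps

$$T_{ij}h=h-\frac{h_i}{G_{ij}}\tilde G_j .$$

The *short block* consists of $T_{12},T_{21}$, and the *long block* of $T_{11},T_{12},T_{22},T_{21}$, applied in the order written. When $T_{ij}$ is applied to a vector, we call the $i$th coordinate of that vector *active*.

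**Lemma 3.3.** *Every neighborhood of $I$ contains an admissible $\hat B$ such that $h(\hat B)=0$, all $G_{ij}\ne0$, and $\tilde G$ is nonsingular, and such that the following holds for some cone $\mathcal C=\{h:|h_2|\le\eta|h_1|\}$, $\eta>0$. For every nonzero $h\in\mathcal C$:*

(a) *both blocks map $h$ into the interior of $\mathcal C$;*

(b) *the short block strictly decreases $|h|$, and the long block strictly increases it;*

(c) *all the active coordinates in both blocks are nonzero.*

*Proof.* We first compare $G$ and $\tilde G$. When $\lambda(B)=0$ we have $\nu^TB=\nu^T$. So, for $|s|=1$,

$$\nu^T\psi_i(B,s)=\nu^Ts+\sum_{l\in S_i}\frac{c_l\mu_l}{\gamma_l}\nu^Tu_l.\tag{3.4}$$

Let $s=s(\hat B,tb_j)$. The matrix $U=U(\hat B,tb_j)$ agrees with $\hat B$ on $s^\perp$, and $s(U,0)=s$. Replacing $\hat B$ by $U$ in (3.4) therefore preserves $\mu_l$ and $u_l$, and decreases $\gamma_l$ by $t(\iota b_j)^T\hat Bu_l/|s|$. Hence

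$$\tilde G_{ij}-G_{ij}=\sum_{l\in S_i}\frac{c_l\mu_l}{\gamma_l^2}(\nu^Tu_l)\,(\iota b_j)^T\hat Bu_l .\tag{3.5}$$

For $j=i$, the vector $\iota b_i$ is a positive multiple of $\psi_i$, and $\psi_i^T\hat Bu_l=r^TLu_l=\gamma_l+c_l\mu_l^2/\gamma_l$. So $\tilde G_{ii}-G_{ii}$ is a positive multiple of

$$\sum_{l\in S_i}d_l\,\nu^Tu_l,\qquad d_l=c_l\mu_l(\gamma_l^2+c_l\mu_l^2)/\gamma_l^3.\tag{3.6}$$

Since $\sum c_l=1$, some $c_l$ is positive, and the corresponding $d_l$ is nonzero. Note that $c_l$ and $d_l$ depend on $i$.

*An auxiliary matrix.* Let $\Theta$ be the skew-symmetric matrix with $\Theta e_l=e_0$ for $0<l<m$, $\Theta e_0=-\sum_{0<l<m}e_l$, and $\Theta e_m=0$. For small $\kappa,\delta>0$, define $B^\circ$ by

$$B^\circ e_0=e_0,\qquad B^\circ e_l=(1+\delta l)e^{\delta\Theta}e_l\quad(0<l<m),\qquad B^\circ e_m=e_m+\delta\kappa\,e^{\delta\Theta}e_0 .$$

The columns $1,\dots,m$ are mutually orthogonal. So, at $s=e_0$, we have $u_l=e_l$ for $1\le l\le m$, and

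$$\mu_l=(1+\delta l)^2,\quad\gamma_l=\delta+O(\delta^2)\quad(l<m),\qquad\mu_m=1+\delta^2\kappa^2,\quad\gamma_m=\delta\kappa+O(\delta^2).$$

Moreover, $B^\circ=I+\delta E+O(\delta^2)$, where $Ee_0=0$, $Ee_l=le_l+e_0$ for $0<l<m$, and $Ee_m=\kappa e_0$. Thus $B^\circ$ is admissible for small $\delta$, and $\nu(B^\circ)=e_m$. Since $q+1<m$, formulas (3.4) and (3.5) give $h(B^\circ)=0$ and $\tilde G=G$.

We compute $G$ as $\delta\to0$. Define $p^i\in\mathbf R^{n-1}$ by $p^i_l=1/\prod_{j\in S_i\setminus\{l\}}(l-j)$ for $l\in S_i$, and $p^i_l=0$ otherwise. For the set $S_i$ we have $c_l\mu_l/\gamma_l\sim2^{1-q}\delta^{-q}p_l^i$. Hence $b_j\to p^j/|p^j|$. By the formula for the divided differences of $1/z$,

$$\alpha_i:=\sum_{l\in S_i}\frac{p^i_l}{l}=\frac{(-1)^{q-1}}{\prod_{l\in S_i}l}\ne0 .$$

The derivative $\dot s=D_ws(B^\circ,0)b_j$ satisfies

$$\delta|p^j|\,\dot s_l\to p^j_l/l\quad(0<l<m),\qquad\delta|p^j|\,\dot s_m\to-\alpha_j/\kappa.$$

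Differentiate $Lu_l=\mu_lu_l+\gamma_ls$ in this direction, and take the last coordinate. Using $Le_m=\mu_me_m+\gamma_me_0$ and $e_0^T\dot u_l=-\dot s_l$, we obtain

$$e_m^T\dot u_l=-\frac{\gamma_m\dot s_l+\gamma_l\dot s_m}{\mu_l-\mu_m}.$$

By (3.4), $G_{ij}=\dot s_m+\sum_{l\in S_i}(c_l\mu_l/\gamma_l)e_m^T\dot u_l$. Therefore

$$2^q\kappa|p^j|\,\delta^{q+1}G_{ij}\to\alpha_i\alpha_j-\kappa^2\Gamma_{ij},\qquad\Gamma_{ij}=\sum_{l\ge1}p^i_lp^j_l/l^2 .$$

The vectors $p^1$ and $p^2$ are independent, so $\Gamma$ is positive definite. For small $\kappa$,

$$\det(\alpha\alpha^T-\kappa^2\Gamma)=\kappa^4\det\Gamma-\kappa^2\alpha^T(\operatorname{adj}\Gamma)\alpha<0 .$$

Fixing $\kappa$ and then $\delta$ small enough, we get $G_{ij}\neq0$ and

$$0<\Lambda:=\frac{G_{11}G_{22}}{G_{12}G_{21}}<1 .$$

Since $\tilde G=G$, the map $T_{ij}$ annihilates the $i$th coordinate. So both blocks have their range in the first axis. They act on $(1,0)^T$ as follows:

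$$\begin{aligned}\text{short:}&\quad(1,0)\mapsto(0,-G_{22}/G_{12})\mapsto(\Lambda,0),\\ \text{long:}&\quad(1,0)\mapsto(0,-G_{21}/G_{11})\mapsto(0,-G_{21}/G_{11})\mapsto(\Lambda^{-1},0)\mapsto(\Lambda^{-1},0).\end{aligned}$$

For small $\eta$, this proves (a), (b), and (c) at $B^\circ$, except for the second and fourth active coordinates of the long block. These properties persist at nearby admissible matrices with $h=0$. The two remaining coordinates equal the preceding active ones multiplied by $1-\tilde G_{11}/G_{11}$ and $1-\tilde G_{22}/G_{22}$, respectively. So it suffices to perturb $B^\circ$ in such a way that $h$ stays zero and both sums (3.6) become nonzero.

*The perturbation.* Consider $\hat B=RB^\circ D$, where $R$ is orthogonal, $Re_0=e_0$, and $D=\operatorname{diag}(1,\dots,1,d)$. This changes none of $u_l,\mu_l,\gamma_l$ for $l<m$.

We claim that any $\nu$ near $e_m$, with $\nu_m=1$, equals $\nu(\hat B)$ for some $R$ and $D$ near $I$. The condition is

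$$R^T\nu=(B^\circ)^{-T}D^{-1}\nu.$$

The right side has first coordinate $\nu_0$, and equals $e_m/d$ when $\nu=e_m$. The Implicit Function Theorem gives $d$ near $1$ for which its norm is $|\nu|$. A small rotation of $e_0^\perp$ then gives $R$.

By (3.4), $h(\hat B)=0$ consists of two homogeneous linear equations in $\nu_0,\dots,\nu_{q+1}$. Both involve $\nu_0$. Only the first involves $\nu_1$, and only the second involves $\nu_{q+1}$. For $i=1$, the form (3.6) is nonzero and involves neither $\nu_0$ nor $\nu_{q+1}$, so it is not a combination of the two equations. The same holds for $i=2$, with $\nu_1$ in place of $\nu_{q+1}$. Hence there are arbitrarily small solutions at which both forms are nonzero. □

Fix such a matrix $\hat B$. We now follow the nonlinear algorithm by the graph transform method of hyperbolic dynamics (see [8, Chapter 6]).

Let $\Sigma_j$ be a small closed spherical cap about $b_j$, and let $\mathcal N$ be a small neighborhood of $\hat B$. For a function $g$ on a cap, write $\|g\|=\sup|g|+\operatorname{Lip}g$. Given constants $K$ and $K'$, a *$\tau$-family of type $j$* is a family of pairs $(x,B)$, indexed by $b\in\Sigma_j$, of the form

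$$B=B(b)\in\mathcal N,\qquad x=F^{-1}(-Bs),\qquad s=\sigma(b)\,s\big(B(b),t(b)b\big).\tag{3.7}$$

Here $F^{-1}$ is the local inverse at $0$, the functions $\sigma\ne0$ and $t$ are real, and

$$\frac\tau K\le|t|\le K\tau,\quad|h(B)|\le K\tau,\quad\operatorname{Lip}t\le K'\tau,\quad\operatorname{Lip}B\le\tau^{3/2},\quad\|\lambda(B)\|\le\tau^3,\quad\|\sigma\|\le\tau^4 .\tag{3.8}$$

Thus $s$ is the quasi-Newton step at $(x,B)$. The constants in $O(\cdot)$ below may depend on $F,\hat B,K,K'$, but not on $\tau$ or on the family.

**Lemma 3.4.** *There is a constant $C_0$, depending only on $\hat B$, with the following property. Let $K\ge1$, $K'=2C_0K$, and $\omega>0$. Choose the caps, then $\mathcal N$, and then $\tau$ small enough. For every $\tau$-family of type $j$ and every $j'\in\{1,2\}$, there is a continuous map $b'\mapsto b$ from $\Sigma_{j'}$ to $\Sigma_j$ such that one iteration takes the pair indexed by $b$ to a pair of the form* (3.7) *with data $(B',\sigma',t',b')$. As functions of $b'$,*

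$$\operatorname{Lip}t'\le C_0K\tau,\quad\operatorname{Lip}B'=O(\tau^2),\quad\|\lambda(B')\|=O(\tau^4),\quad\|\sigma'\|=O(\tau^5).\tag{3.9}$$

*The ratio $|x'|/|x|$ lies between two fixed positive multiples of $\tau$, and*

$$B'=B+tX_j(B)+O(\tau^2),\tag{3.10}$$

$$|t'+h_j(B')/G_{jj'}|\le\omega\tau,\qquad|h(B')-h(B)-t\tilde G_j|\le\omega\tau .\tag{3.11}$$

*Proof.* We first regard all quantities as functions of $b\in\Sigma_j$. We write $[\tau^a]$ for a function $g$ with $\|g\|=O(\tau^a)$. Note that $t=[\tau]$ and $1/t=[\tau^{-1}]$.

If $\|y\|=O(1)$, then, since $J$ is Lipschitz,

$$J(\sigma y)=I+[\tau^4],\qquad F(\sigma y)/\sigma=\int_0^1J(\theta\sigma y)y\,d\theta=y+[\tau^4].\tag{3.12}$$

The same estimates hold for $F^{-1}$. With $\bar s=s(B,tb)$, we obtain $F(x+s)/\sigma=-(B-I)\bar s+[\tau^4]$. Hence

$$B'=B-(B-I)\bar s\bar s^T/|\bar s|^2+[\tau^4].$$

The principal term fixes $\bar s$, so $\lambda(B')=[\tau^4]$. By (3.3), $B'=U(B,tb)+[\tau^3]$. Consequently $\iota(B')=\iota(B)+[\tau^3]$ and $\operatorname{Lip}B'=O(\tau)$.

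The inner iteration has the matrix $B'^{-1}+[\tau^4]$ and the initial residual

$$r_0=\sigma B'^{-1}(J(x)-B)\bar s=-\sigma t\,B'^{-1}\big(\iota(B')b+[\tau^2]\big).$$

Define $v(B,b)=\mathcal R(B^{-1},B^{-1}\iota(B)b)$. By Lemma 3.2, $v$ is smooth near $(\hat B,b_j)$, and its value there is a positive multiple of $e_0$. By (3.12), the next quasi-Newton step is

$$s'=-B'^{-1}F(x')=-r_q+\sigma[\tau^4]=\sigma t\big(v(B',b)+[\tau^2]\big).$$

Therefore $s'=\sigma's(B',w')$, where $\sigma'=[\tau^5]$, the ratio $|\sigma'/\sigma|$ is of the exact order of $\tau$, and

$$w'=\Phi(B',b)+\xi,\qquad\xi=[\tau^2],\qquad\Phi(B,b):=\frac{P(B-I)v(B,b)}{e_0^Tv(B,b)} .$$

This proves the assertion about $|x'|/|x|$.

Now let $b'\in\Sigma_{j'}$. We must find $b$ and $t'$ such that $w'=t'b'$. Observe that $f_j(B,w)=0$ and $\beta_j(B,w)=b$ imply $\Phi(B,b)=w$. Indeed, $\iota(B)b$ is then a positive multiple of $\psi_j(B,s(B,w))$, and Lemma 3.2 applies. So it suffices to solve

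$$f_j\big(B'(b),t'b'-\xi(b)\big)=0,\qquad b=\beta_j\big(B'(b),t'b'-\xi(b)\big).\tag{3.13}$$

Since $G_{jj'}\ne0$, the first equation has a smooth solution $t'=\theta(B',b',\xi)$. It satisfies

$$\theta=-h_j(B')\big(G_{jj'}^{-1}+o(1)\big)+O(|\xi|),\qquad|\partial\theta/\partial b'|\le C|\theta| .\tag{3.14}$$

Here $o(1)$ tends to zero with the caps, $\mathcal N$, and $\tau$, and $C$ depends only on $\hat B$. By (3.8), $|\theta|\le CK\tau$, after enlarging $C$.

Substitute $\theta$ in the second equation of (3.13). Its right side belongs to $\Sigma_j$ if $\mathcal N$ and $\tau$ are small in comparison with the caps. It has Lipschitz constant $O(\tau)$ in each of $b$ and $b'$. The Contraction Mapping Theorem gives a solution $b=b(b')$ with Lipschitz constant $O(\tau)$. Composing with this map, and using (3.14), we obtain (3.9).

Finally, (3.13) shows that $b=\beta_j(B,0)+O(\tau)$. Together with $B'=U(B,tb)+O(\tau^3)$, this gives (3.10). The estimates (3.11) follow from (3.14), (3.10), and the definition of $\tilde G$. □

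We can now prove the main result.

**Theorem 3.1.** *Let $F$ satisfy Assumption 1, let $q\ge1$ and $n\ge q+3$, and run Algorithm 2.1 with $q$ conjugate gradient steps at every iteration. Let $\varepsilon_k>0$ satisfy $\sum\varepsilon_k^2<\infty$. Then every neighborhood of $(x^*,J(x^*))$ contains a pair $(x^0,B_0)$ from which the iterates converge to $x^*$, without terminating, and satisfy*

$$\rho_k\ge c\,\varepsilon_k,\qquad k=0,1,2,\dots,$$

*for some $c>0$. If $\varepsilon_{k+1}/\varepsilon_k\to1$, the pair can be chosen so that also $\rho_k=O(\varepsilon_k)$.*

*Proof.* We shall show that, for small $\vartheta>0$, any positive sequence with

$$\sum\tau_k^2\le\vartheta^2,\qquad|\log(\tau_{k+1}/\tau_k)|\le\vartheta$$

is realized, in the sense that $\rho_k/\tau_k$ is bounded above and away from zero. The first assertion follows by taking $\tau_k$ to be a small multiple of $\sup_l\varepsilon_le^{-\vartheta|k-l|}$. For the second, take a small multiple of $\varepsilon_{\max(k,k_0)}$, with $k_0$ large.

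*Choice of the constants.* By Lemma 3.3 and compactness, there are $a<1$, $K_0\ge1$, and $\omega_0>0$ with the following property. Apply a block to a nonzero $h\in\mathcal C$, with an error of norm at most $\omega_0|h|$ after each map. Then:

- all the vectors and active coordinates have sizes between $|h|/K_0$ and $K_0|h|$;
- the last vector is in $\mathcal C$;
- its norm is at most $a|h|$ for the short block, and at least $|h|/a$ for the long block.

Put $K_1=4K_0^3$ and $K=4K_0K_1\max_{i,j}\{|G_{ij}|,|G_{ij}|^{-1}\}$. Then choose $\omega$, the caps, $\mathcal N$, and $\vartheta$ small enough, in this order. In particular, $e^{4\vartheta}\le\min\{2,1/a\}$.

*The families.* We construct $\tau_k$-families $\mathcal Y_k$, of types $j_k$, such that every member of $\mathcal Y_k$ is reached by a run through $\mathcal Y_0,\dots,\mathcal Y_{k-1}$. Put $j_{-1}=1$. The types are chosen in groups, either $(2,1)$ or $(1,2,2,1)$. For these groups, the maps $T_{j_{k-1}j_k}$ form the short and the long block, respectively.

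Begin with a short block. Let $(g_1,g_2)^T=\tau_0\tilde G^{-1}(1,0)^T$ and $B_0=U(\hat B,g_1b_1+g_2b_2)$. Then $\lambda(B_0)=0$ and $h(B_0)=(\tau_0,0)^T+O(\tau_0^2)\in\mathcal C$. Define $\mathcal Y_0$ by the constant functions $B_0$, $t_0=-h_1(B_0)/G_{12}$, and $\sigma_0\in(0,\tau_0^4]$.

If a block is to begin at $k>0$, evaluate $|h(B)|$ at one member of $\mathcal Y_{k-1}$, and call the value $H_k$. Choose the short block if $H_k>\tau_k$, and the long block otherwise. In all cases, $\mathcal Y_k$ is obtained from $\mathcal Y_{k-1}$ by Lemma 3.4.

We verify by induction that these are $\tau_k$-families. Along any of the runs, write $h^k=h(B_k)$. By (3.11),

$$h^{k+1}=T_{j_{k-1}j_k}h^k+O(\omega\tau_k).\tag{3.15}$$

We claim that, at the beginning of each block,

$$h^k\in\mathcal C,\qquad\tau_k/K_1\le|h^k|\le K_1\tau_k.\tag{3.16}$$

Assume this at $k$. For small $\omega$, the errors in (3.15) are then at most $\omega_0|h^k|$ throughout the block.

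Suppose that the block is short and ends at $k'$. Then $|h^{k'}|\le aK_1\tau_k\le K_1\tau_{k'}$. If $k>0$, the bound on $\operatorname{Lip}B$ in (3.8) gives $|h^{k-1}|=H_k+O(\tau_k^{3/2})\ge\tau_k/2$. Hence $|h^k|\ge\tau_k/(2K_0^2)$, which is also true for $k=0$. So

$$|h^{k'}|\ge\tau_k/(2K_0^3)\ge\tau_{k'}/K_1.$$

For a long block, the same argument applies with the inequalities reversed. This proves (3.16).

The bounds on $|t|$ and $|h|$ in (3.8) now follow from (3.16), the bounds on the active coordinates, and (3.11). The other bounds in (3.8) follow from (3.9).

It remains to check that $B_k\in\mathcal N$. This needs an argument, since $\sum\tau_k$ may diverge. Let $X(B)$ be the linear map $(g_1,g_2)\mapsto g_1X_1(B)+g_2X_2(B)$. Since $\tilde G$ is nonsingular, the function

$$\Psi(B)=B-X(B)\big(Dh(B)X(B)\big)^{-1}h(B)$$

is smooth near $\hat B$. Its derivative in the direction $X_j(B)$ is $O(|h(B)|)$. By (3.10), $\Psi(B_{k+1})-\Psi(B_k)=O(\tau_k^2)$. Therefore

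$$|B_k-\hat B|=O\Big(\tau_0+\tau_k+\sum_l\tau_l^2\Big)=O(\vartheta),$$

and the induction is complete.

*The starting point.* The composite maps $\Sigma_{j_k}\to\Sigma_{j_0}$ have nonempty, compact, nested images. A point in their intersection gives a run through all the $\mathcal Y_k$. By Lemma 3.4, $\rho_k$ is of the exact order of $\tau_k$. Since $\hat B$ may be arbitrarily close to $I$, and $\vartheta$ arbitrarily small, the starting pair can be placed in any neighborhood of $(0,I)$. □

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, every local run satisfies $|x^k-x^*|\le(C/\sqrt k)^k$ for some $C$ and all $k\ge1$. Some local runs satisfy $|x^k-x^*|=k^{-(1/2+o(1))k}$, and so have R-order one.*

*Proof.* The first assertion follows from Lemma 3.1 and the arithmetic-geometric mean inequality. For the second, take $\varepsilon_k=1/(\sqrt{k+2}\,\log(k+2))$. □

## 4. LOCAL CONVERGENCE WITH POLYNOMIAL INNER ITERATIONS

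The next theorem adapts the arguments of Gay [6] and O'Leary [14]. Its $n$-step assertion is closely related to [5, 16], and we do not claim it as new for one refinement step.

**Theorem 4.1.** *Let $F$ satisfy Assumption 1, and let the inner iteration be of the form* (2.3). *If $(x^0,B_0)$ is close enough to $(x^*,J(x^*))$, there is $C$ such that*

$$|x^{k+2n}-x^*|\le C|x^k-x^*|^2,\qquad k=0,1,2,\dots.$$

*If $\pi_k(1)=0$ for all $k$, as in iterative refinement with $q_k\ge1$, then $2n$ may be replaced by $n$.*

*Proof.* First let $F(x)=x$, with arbitrary polynomials $\pi_k$. Put $M_k=I-B_k^{-1}$. Then

$$x^{k+1}=\pi_k(I-M_{k+1})M_kx^k,\qquad M_{k+1}=M_k\Big(I-\frac{s_ks_k^T(I-M_k)}{s_k^T(I-M_k)s_k}\Big).\tag{4.1}$$

Call a subspace $W$ *invariant at $k$* if $x^k\in W$ and $M_kW\subset W$. In that case $s_k\in W$ and $M_{k+1}W\subset M_kW$, so $W$ is invariant at all later times. If $x^k\ne0$, the subspace $W'=M_{k+1}W$ has smaller dimension than $W$, because $M_{k+1}s_k=0$. By (4.1), $W'$ is invariant at $k+2$, and already at $k+1$ if $\pi_k(1)=0$. Starting from $W=\mathbf R^n$, we obtain termination in $2n$ or $n$ steps, respectively.

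For general $F$, fix $k$ and put $\delta=|x^k|$. Compare the run with the linear run, denoted by bars, that starts from $(x^k,B_k)$ and uses the same polynomials. On a small ball about $I$, each factor of $\pi_l$ has norm at most $1/2$. So the matrix functions $\pi_l$ are bounded and Lipschitz there, uniformly in their degrees.

Suppose that, after some number of steps less than $2n$,

$$|x-\bar x|+|B-\bar B|\,|x|\le C'\delta^2.$$

If $|x|\le2C'\delta^2$, the conclusion follows because the errors decrease. Otherwise $s$ and $\bar s$ both have the exact order of $|x|$, and differ by $O(\delta^2)$. By (3.1), the updated matrices differ by $O(\delta^2/|x|)$. So do the matrices of the two inner iterations. The quasi-Newton points differ by $O(\delta^2)$, and $x_N=O(\delta^2)$. By (2.3), the displayed estimate holds at the next step, with a larger constant. Termination of the linear run completes the proof. □

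To show that the $n$-step estimate gives the exact order, we need linear runs that use all $n$ steps and change the matrix very little.

**Lemma 4.1.** *Let $d\ge1$, $a\ge d$, and $q_1,\dots,q_{d-1}\ge1$ be integers. There is a real monic polynomial $R_0$ of degree $d$ such that the remainders*

$$R_1=z^a\bmod R_0,\qquad R_{l+1}=z^{q_l-1}R_{l-1}\bmod R_l\quad(1\le l<d)$$

*satisfy $\deg R_l=d-l$ for $0\le l\le d$, and $R_{d-1}(0)\neq0$.*

*Proof.* For $d=1$, take $R_0=z-1$. For degree $d+1$, let $R$ be the polynomial given by induction for $d$, the exponent $a+q_1-1$, and $q_2,\dots,q_d$. Put $R_0=(z-\Lambda)R$ and $S=z^a\bmod R$. Then

$$R_1=\alpha R+S,\qquad\alpha=(\Lambda^a-S(\Lambda))/R(\Lambda).$$

As $\Lambda\to\infty$, we have $\alpha\to\infty$, so $R_1/\alpha\to R$. Since $R_0\equiv-(z-\Lambda)S/\alpha$ modulo $R_1$, we also have

$$(\alpha/\Lambda)R_2\to z^{a+q_1-1}\bmod R.$$

The later remainders, suitably scaled, converge to those generated by $R$. So any large $\Lambda$ will do. □

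Let $Z$ be the upper shift matrix of order $n\ge2$. Fix a small $\delta>0$ and a bound $\bar q$.

**Lemma 4.2.** *There are a neighborhood $\mathcal Z$ of $\delta Z$ and a constant $C$ with the following property. Let $N\in\mathcal Z$ be nilpotent, let $1\le q_0,\dots,q_{n-1}\le\bar q$, and let $\epsilon>0$ be small enough, uniformly in these data. Then there is a unit vector $x^0$ such that, whenever $|M_0-N|\le\epsilon^{n+1}$, the run* (4.1) *with iterative refinement satisfies*

$$|x^{n-1}|\ge\epsilon^C,\qquad|x_Q^{n-1}|\ge\epsilon^C,\qquad|M_l-N|\le C\epsilon\quad(l\le n).$$

*Moreover, $x^n=0$ and $M_n$ is nilpotent.*

*Proof.* Here we index the coordinates by $1,\dots,n$. Choose a basis with $Nv_1=0$, $Nv_{i+1}=v_i$, and $|v_1|=1$, taking $v_n$ to be a multiple of $e_n$. The basis matrix and its inverse are uniformly bounded. Put $D=(v_1,\epsilon v_2,\dots,\epsilon^{n-1}v_n)$, and write

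$$M_l=\epsilon D\tilde M_lD^{-1},\qquad x^l=\epsilon^{a_l}D\xi_l,\qquad a_l=\sum_{i<l}(q_i+1).$$

Then $\tilde M_0=Z+O(\epsilon)$ and $D^TD=e_1e_1^T+O(\epsilon)$. As $\epsilon\to0$, the recursion (4.1) tends uniformly to

$$\tilde M_{l+1}=\tilde M_l-\frac{\tilde M_l\xi_le_1^T}{e_1^T\xi_l},\qquad\xi_{l+1}=\tilde M_{l+1}^{q_l}\tilde M_l\xi_l,\qquad\tilde M_0=Z,$$

as long as the denominators are nonzero.

Identify a vector $\xi$ with the polynomial $\sum\xi_iz^{n-i}$, and let $r_l$ correspond to $\xi_l$. Then $\tilde M_l$ is multiplication by $z$ modulo a monic polynomial $p_l$ of degree $n$, with $p_0=z^n$. Up to nonzero factors, the limiting recursion reads

$$p_{l+1}=zr_l,\qquad r_{l+1}=z^{q_l}p_l\bmod p_{l+1}.$$

Take $r_0=R_0$ from Lemma 4.1, with $d=n-1$ and $a=n+q_0-1$. Then $r_l$ is a nonzero multiple of $z^lR_l$ for $l<n$. So all the denominators are nonzero. Also $\tilde M_{n-1}\xi_{n-1}\ne0$, because $R_{n-2}(0)\ne0$.

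After normalizing $x^0$, we obtain the two lower bounds. The estimate for $M_l$ follows from $|M_ls_l|/|s_l|=O(\epsilon)$.

Finally, put $W_0=\mathbf R^n$ and $W_{l+1}=M_{l+1}W_l$. The proof of Theorem 4.1 shows that $x^n\in W_n=\{0\}$ and $M_nW_l\subset W_{l+1}$. □

**Theorem 4.2.** *Let $n\ge2$, and let $q_k\ge1$ be any bounded sequence of numbers of refinement steps. There are functions $F$ satisfying Assumption 1, with a common Lipschitz constant, and starting pairs arbitrarily close to $(x^*,J(x^*))=(0,I)$, for which the iterates converge and*

$$|x^k-x^*|\ge\exp(-C2^{k/n}),\qquad k=0,1,2,\dots,$$

*for some $C$. Hence the worst-case local R-order is exactly $2^{1/n}$.*

*Proof.* Let $\chi$ be a smooth function that equals $1$ near the origin and is supported in the ball of radius $1/2$. We construct

$$F(x)=x+\sum_{j\ge0}\eta_j\,\chi\big((x-y_j)/|y_j|\big),\qquad|\eta_j|\le|y_j|^2,$$

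where $y_j=x^{jn+n-1}$.

Put $\epsilon_j=2^{-j}\epsilon_0$, with $\epsilon_0$ small, and $M_0=N_0=\delta Z$. Suppose that $N_j\in\mathcal Z$ is nilpotent, that $|M_{jn}-N_j|\le\epsilon_j^{n+1}$, and that $x^{jn}$ is a positive multiple of the vector of Lemma 4.2 for $N_j$, $\epsilon_j$, and the next $n$ values of $q_k$. We choose $x^0$ in this way, with very small norm.

Perform $n-1$ linear iterations, arriving at $y_j=x^k$. Let $N_{j+1}$ be the nilpotent matrix that one more linear iteration would produce. Then $N_{j+1}^{q_k}M_ky_j=0$.

For the actual iteration we have $F(y_j)=y_j+\eta_j$, $J(y_j)=I$, and $F(x_Q^k)=x_Q^k$. Therefore

$$M_{k+1}=N_{j+1}+O(|\eta_j|/|y_j|),\qquad x^{k+1}=-\eta_j+M_{k+1}^{q_k}M_k(y_j+\eta_j).$$

It follows that $|x^{k+1}+\eta_j|=O(\delta|\eta_j|)\le|\eta_j|/2$. By Brouwer's Theorem, we can choose $\eta_j$ so that $x^{k+1}$ is any prescribed vector of norm $|y_j|^2/2$. We prescribe the direction required for the next cycle.

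The construction can be continued indefinitely. Indeed, $N_{j+1}-N_j=O(\epsilon_j)$, so the $N_j$ stay in $\mathcal Z$. Also $|y_j|\le|x^0|^{2^j}$, so for small $|x^0|$ we have $|M_{k+1}-N_{j+1}|\le\epsilon_{j+1}^{n+1}$ and $|y_j|\ll\epsilon_j^C$ for all $j$.

The last inequality and Lemma 4.2 give $|x_Q^k|\ge4|x^{k+1}|$ at the end of each cycle. Since all the $M_l$ are small, the norms of $x^0,x_Q^0,x^1,x_Q^1,\dots$ decrease by a factor of at least $4$ at each term. Thus the supports in the definition of $F$ are disjoint, and each contains only its center from this sequence. So the constructed sequence is the run of Algorithm 2.1 on $F$. The bound on $\eta_j$ shows that $J$ is Lipschitz, with a constant depending only on $\chi$, and that $J(0)=I$.

By Lemma 4.2,

$$|x^{(j+1)n}|\ge\tfrac12\big(\epsilon_j^C|x^{jn}|\big)^2.$$

Hence $-\log|x^{jn}|=O(2^j)$, which proves the lower bound. Theorem 4.1 gives the matching bound on the R-order. □

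## 5. FINAL REMARKS

Condition (2.2) guarantees superlinear convergence, but it does not protect the order of the underlying secant method. For Broyden's update, that order comes from a decreasing chain of invariant subspaces. Polynomial inner iterations respect the chain. Conjugate gradients on the normal equations involve $C_k^T$, and need not respect it. So the monotone error property, which is the reason for choosing them in [12], can cost both finite termination and every R-order above one.

Theorem 3.1 holds for every problem in the stated class, but its starting data are special. We do not claim that they form a set of positive measure. The example of §2.2 shows that R-order one does occur on an open set when $n=2$ and $q=1$. For $n\le q$, conjugate gradients produce the Newton point, so the theorem leaves open only the dimensions $q+1$ and $q+2$.

Theorem 4.2 is a worst-case statement over functions, and the function there depends on the starting point. All the results assume exact arithmetic and concern Broyden's update. We have not determined the effect of inner iterations on the order of the other structured updates of [12].
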